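# Semantic-Security Capacity for Less Noisy Wiretap Channels of Type II under Adaptive Quantum Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eavesdropper of the type II wiretap channel (WTC II) reads a fraction $\alpha$ of $n$ stored symbols. We let it spend the same budget on quantum probes. These may be entangled, chosen adaptively, sent to a superposition of positions, and sent to one position repeatedly. Each position responds through an arbitrary finite-dimensional quantum channel that leaves the idle probe unchanged. For every such readout, we determine the semantic-security (SS) capacity when the receiver's observation is less noisy than the stored sequence. When the transmitted word itself is stored and the discrete memoryless main channel is arbitrary, we determine the capacity with public discussion and give a lower bound without it. The formulas involve only attacks on a single position. For a noiseless binary channel and standard quantum queries, the capacity is $1-h(\alpha)$ for $\alpha\le1/2$, in place of the classical $1-\alpha$. It follows that perfect secrecy on the classical noiseless binary WTC II allows a rate of at most $1-h(\alpha/2)$, even if the decoding error is only required to vanish.

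The direct proofs rest on a new soft-covering lemma. Except with doubly-exponentially small probability, one random codebook simulates an i.i.d. source for all probing strategies at once, including those designed for that codebook. The lemma applies at any rate above the information obtainable from one position at expected cost $\alpha$.

## I. Introduction

In the wiretap channel of Wyner [1] and of Csiszár and Körner [2], nature determines what the eavesdropper sees. Ozarow and Wyner [3] instead let the eavesdropper choose $\alpha n$ symbols, and solved the case of a noiseless main channel. Goldfeld, Cuff and Permuter [4] solved the noisy case under SS [5], obtaining the capacity $\max[I(U;Y)-\alpha I(U;X)]$. Thus a chosen subset is worth no more than a memoryless erasure channel. Related classical models appear in [6], [7], and adaptive classical reading is studied in secret sharing [8].

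We ask whether this equivalence survives when only the eavesdropper's resources are limited. Reading is a physical interaction. An optical memory can be interrogated with entangled light [9], and a transmitter can be attacked by injecting light into it [10]. A single probe can be spread coherently over all positions, and then no subset describes what was read.

Damgård, Funder, Nielsen and Salvail [11] introduced such superposition attacks and showed that they halve the threshold of perfectly secure secret sharing. They did not determine rates under vanishing leakage. The quantum wiretap theorems [12], [13] concern a fixed memoryless channel to the eavesdropper. Adaptive reading under an energy constraint has recently been bounded in [14], where the reader is the intended receiver. To our knowledge, no secrecy capacity was known against a linear number of adaptive quantum queries.

Our results are expressed through a function $L(Q_{U,Z},\alpha)$. It is the most information about $U$ that can be gained from one cell holding $Z$, with $\alpha$ probes on average. We show that $I(U;Y)-L(Q_{U,Z},\alpha)$ is achievable for every channel and every readout. When $Y$ is less noisy than $Z$, this is optimal with $U=X$. Adaptivity across cells, entanglement between cells and knowledge of the code therefore do not lower the capacity below that set by memoryless attacks. With public discussion, we obtain the same conclusion for every main channel in the setting $Z=X$ of [4]. Without discussion, and outside the less noisy class, we obtain only bounds.

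The proof in [4] combines a doubly-exponential soft-covering bound with a union bound over subsets. That method is unavailable here. Adaptive strategies have exponentially many parameters, and the exponent can exceed the randomization rate. We instead split the operator that represents a codeword into a bounded part and a small part. The bounded part concentrates over the codebook, as in [15]. The small part cannot be controlled in that way, but its change during one round is a commutator of bounded parts, and this does concentrate. A hybrid argument in the style of [16] then handles all strategies together.

Section II defines probing. Section III proves the soft-covering lemma, and Section IV the capacity theorems. Section V evaluates them for quantum queries and derives the bound on perfect secrecy. Section VI concludes.

## II. Notations and Preliminaries

Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are to base 2, and $h$ is the binary entropy. Boldface denotes $n$-letter objects. Entropies involving quantum systems are von Neumann entropies. Identity factors in tensor products are omitted.

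**Definition 1 (Readout).** A readout consists of a space $\mathsf H$, a unit vector $|0\rangle\in\mathsf H$ called the idle probe, and channels $\{\mathcal N_z\}_{z\in\mathcal Z}$ on $\mathsf H$ that fix $|0\rangle\langle0|$. We write $G=I-|0\rangle\langle0|$. The operator $\mathbf G=\sum_{i=1}^nG_i$ counts the active probes in $\mathsf H^{\otimes n}$.

**Definition 2 (Strategy).** An $(n,\mu)$-strategy has $T$ rounds, with fixed positive integer budgets satisfying $\mu_1+\dots+\mu_T\le\mu$. In round $t$, the eavesdropper applies any channel to the system it holds. The output is a memory of any size, together with $n$ probes supported on the subspace $\mathbf G\le\mu_t$. If the cells hold $\mathbf z$, the probes return through $\bigotimes_i\mathcal N_{z_i}$. The final system is denoted by $E$ and its state by $\omega_{\mathbf z}$.

**Definition 3 (Leakage Function).** A *protocol* is defined in the same way for one cell, with any finite number of rounds and no support constraint. Let $c_t(z)$ be the expectation of $G$ on the probe sent in round $t$ when the cell holds $z$. The cost of the protocol is $\sum_t\mathbb E\,c_t(Z)$. For a distribution $Q_{U,Z}$, define
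$$
L(Q_{U,Z},\alpha)=\sup\big\{I(U;E):\ \text{protocols of cost at most }\alpha\big\}.\tag{1}
$$

This notion of cost is the Las Vegas complexity of Belovs and Yolcu [17]. Choosing between two protocols with a recorded coin shows that $L$ is concave in $\alpha$. It is also nondecreasing and at most $I(U;Z)$. Two readouts serve as examples.

- **Classical readout.** The cell measures whether the probe is idle and, if not, replaces it by a record of $z$. Nothing depends on $z$ until the first active outcome, so every protocol of cost $\alpha\le1$ can be simulated from an erasure channel that reveals $Z$ with probability $\alpha$. Hence $L=\alpha I(U;Z)$.
- **Coherent readout.** Here $\mathcal Z=\mathbb Z_q$, $\mathsf H=\mathbb C^q$, and $\mathcal N_z$ is the unitary $|k\rangle\mapsto e^{2\pi ikz/q}|k\rangle$. A round of budget 1 is the standard query $|i,b\rangle\mapsto|i,b+z_i\rangle$ in the Fourier basis. A round of budget $\mu_t$ can be performed with $\mu_t$ such queries. Thus the $(n,\mu)$-strategies are the $\mu$-query quantum algorithms.

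We use the following known facts.

**(F1)** Matrix Bernstein inequality [18]. Let $X_1,\dots,X_N$ be i.i.d. $d\times d$ matrices with $0\le X_j\le bW$ and $\mathbb EX_j\le2W$, where $W>0$. For $\delta\in(0,1]$,
$$-\delta W\le \frac1N\sum_jX_j-\mathbb EX_1\le\delta W$$
except with probability $2d\,e^{-N\delta^2/(5b)}$. This is the usual inequality applied to $W^{-1/2}X_jW^{-1/2}$.

**(F2)** Alicki–Fannes inequality [19]. If two states on $AE$ differ by at most $\delta\le1/2$ in trace norm, then their values of $H(A|E)$ differ by at most $4\delta\log\dim A+2h(\delta)$.

**(F3)** Araki–Lieb–Thirring inequality [20]. For $C,D\ge0$ and $\beta\ge1$, we have $\operatorname{Tr}(CDC)^\beta\le\operatorname{Tr}C^\beta D^\beta C^\beta$.

**(F4)** Uhlmann's theorem [21]. Purifications of the same operator are related by an isometry. Also, a pair of pure states with overlap $\theta$ can be mapped by a channel to any pair $\rho_0,\rho_1$ with $\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1\ge\theta$.

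## III. The Adaptive Soft-Covering Lemma

Fix a readout and a distribution $Q_{U,Z}$. Let $\mathcal B_n=\{\mathbf u(w)\}_{w=1}^N$ consist of $N=\lceil2^{nR}\rceil$ independent words drawn from $Q_U^n$. For any strategy, set
$$
\omega^{(\mathcal B_n)}=\frac1N\sum_{w,\mathbf z}Q^n_{Z|U}\big(\mathbf z|\mathbf u(w)\big)\,\omega_{\mathbf z},\qquad \bar\omega=\sum_{\mathbf z}Q_Z^n(\mathbf z)\,\omega_{\mathbf z}.
$$

**Lemma 1 (Adaptive Soft-Covering Lemma).** *Let $\alpha>0$ and $R>L(Q_{U,Z},\alpha)$. There are $\gamma_1,\gamma_2>0$ such that, for all large $n$,*
$$
\mathbb P\Big(\sup\big\|\omega^{(\mathcal B_n)}-\bar\omega\big\|_1>e^{-n\gamma_1}\Big)\le e^{-e^{n\gamma_2}},\tag{2}
$$
*where the supremum is over all $(n,\lfloor\alpha n\rfloor)$-strategies.*

**Remark 1.** The supremum is inside the probability, so the strategy may depend on the whole codebook. No restriction is placed on its memory or its computation.

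We first purify the experiment. Delete the letters of probability zero, and write $L=L(Q_{U,Z},\alpha)$ and $\mu=\lfloor\alpha n\rfloor$. Let $V_z:\mathsf H\to\mathsf F\otimes\mathsf H$ be a Stinespring isometry of $\mathcal N_z$. The space $\mathsf A_t=\mathbb C^{\mathcal Z}\otimes\mathsf F^{\otimes t}$ holds one cell and its environment after $t$ rounds. Define
$$
V=\sum_z|z\rangle\langle z|\otimes V_z,\qquad \varphi=\sum_z\sqrt{Q_Z(z)}\,|z\rangle,\qquad K_u=\sum_z\sqrt{\frac{Q_{Z|U}(z|u)}{Q_Z(z)}}\,|z\rangle\langle z|.
$$
Then $V$ maps $\mathsf A_{t-1}\otimes\mathsf H$ isometrically into $\mathsf A_t\otimes\mathsf H$. Also, $K_uV=VK_u$ and $\mathbb EK_U^2=I$. Put $\mathbf V=V^{\otimes n}$ and $K_{\mathbf u}=\bigotimes_iK_{u_i}$.

We may assume that the eavesdropper's operations are isometries $S_t$, since keeping their environments cannot decrease the distance in (2). A strategy then produces the *round-$t$ vectors*
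$$
\Psi_0=\varphi^{\otimes n},\qquad\Psi_t=\mathbf VS_t\Psi_{t-1}.
$$
When $\mathbf u$ is sent, the eavesdropper's final state is the marginal of the unit vector $K_{\mathbf u}\Psi_T$.

For $s\in(0,1)$, $\beta=1+s$ and a positive definite operator $a$, define
$$
W(a)=a^{-1}\Big(\mathbb E\big(aK_U^2a\big)^\beta\Big)^{1/\beta}a^{-1}.\tag{3}
$$
The $n$-letter version of (3) at $a^{\otimes n}$ is $W(a)^{\otimes n}$. The next two lemmas are proved in Appendices A and B.

**Lemma 2 (Weights).** *For every $\epsilon>0$ there is an $s\in(0,1)$ with the following property. For each $t\ge0$ there is an $a_t>0$ on $\mathsf A_t$ such that, for all $n$, every round-$t$ vector of every $(n,\lfloor\alpha n\rfloor)$-strategy satisfies*
$$
\langle\Psi_t|W(a_t)^{\otimes n}|\Psi_t\rangle\le2^{n(s/\beta)(L+\epsilon)}.
$$

**Lemma 3 (Splitting).** *Let $\{K_u\}$ be any finite family of Hermitian operators with $\mathbb EK_U^2=I$, and let $a>0$. Then $W(a)>0$, and for each $\Lambda_0>0$ one can write $K_u=B_u+D_u$ with*
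$$
B_u^\dagger B_u\le\Lambda_0W(a),\qquad\mathbb E\,D_U^\dagger D_U\le c_s\Lambda_0^{-s}W(a).
$$
*The constant $c_s$ depends only on $s$.*

*Proof of Lemma 1.* Let $\epsilon=(R-L)/4$ and take $s$ from Lemma 2. Set
$$
\kappa=2^{n(s/\beta)(L+\epsilon)},\quad W_t=W(a_t)^{\otimes n}/\kappa,\quad\Lambda=2^{n(L+2\epsilon)},\quad\eta=2^{-ns\epsilon/4}.
$$
Apply Lemma 3 to $\{K_{\mathbf u}\}$ on $\mathsf A_t^{\otimes n}$, with $a=a_t^{\otimes n}$ and $\Lambda_0=\kappa^{1/s}2^{n\epsilon}$. For large $n$ and all $t$, this gives $K_{\mathbf u}=B_{\mathbf u,t}+D_{\mathbf u,t}$ with
$$
B_{\mathbf u,t}^\dagger B_{\mathbf u,t}\le\Lambda W_t,\qquad\mathbb E\,D_{\mathbf U,t}^\dagger D_{\mathbf U,t}\le\eta^2W_t,\qquad\langle\Psi_t|W_t|\Psi_t\rangle\le1.\tag{4}
$$
None of these operators depends on the strategy or on the codebook.

Since $K_{\mathbf u}$ commutes with $\mathbf V$, the operator
$$
\Gamma_{\mathbf u,t}\triangleq D_{\mathbf u,t}\mathbf V-\mathbf VD_{\mathbf u,t-1}=\mathbf VB_{\mathbf u,t-1}-B_{\mathbf u,t}\mathbf V\tag{5}
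$$
has two expressions. The first shows that it is small on average, and the second that it is bounded for every $\mathbf u$. With $W_t'=W_{t-1}+\mathbf V^\dagger W_t\mathbf V$, (4) gives
$$
\mathbb E\,\Gamma_{\mathbf U,t}^\dagger\Gamma_{\mathbf U,t}\le2\eta^2W_t',\qquad\Gamma_{\mathbf u,t}^\dagger\Gamma_{\mathbf u,t}\le2\Lambda W_t'.
$$
It also gives $\mathbb E B_{\mathbf U,t}^\dagger B_{\mathbf U,t}\le2(I+W_t)$ and $\|D_{\mathbf u,0}\Psi_0\|^2\le(1+\sqrt\Lambda)^2\le4\Lambda$.

Write $\mathbb E_{\mathcal B}$ for the average over the $N$ codewords. Apply (F1) with $b=4\Lambda$ and $\delta=\eta^2$ to obtain, for all $t\le\mu$,
$$
\mathbb E_{\mathcal B}\|D_{\mathbf u,0}\Psi_0\|^2\le2\eta^2,\qquad\mathbb E_{\mathcal B}\,\Gamma_{\mathbf u,t}^\dagger\Gamma_{\mathbf u,t}\le3\eta^2W_t',\tag{6}
$$
$$
-\eta^2(I+W_t)\le(\mathbb E_{\mathcal B}-\mathbb E)\,B_{\mathbf u,t}^\dagger B_{\mathbf u,t}\le\eta^2(I+W_t).\tag{7}
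$$
There are $O(n)$ events, the dimensions are $e^{O(n^2)}$, and $N\eta^4/\Lambda\ge2^{n\epsilon}$. Hence (6) and (7) fail with probability at most $e^{O(n^2)}e^{-2^{n\epsilon}/20}$.

Fix a codebook satisfying (6) and (7), and then fix any strategy. Since $D_{\mathbf u,t-1}$ commutes with $S_t$, (5) yields
$$
D_{\mathbf u,t}\Psi_t=\mathbf VS_tD_{\mathbf u,t-1}\Psi_{t-1}+\Gamma_{\mathbf u,t}S_t\Psi_{t-1}.
$$
The map $\mathbf VS_t$ is an isometry. By (4), the expectation of $W'_t$ in $S_t\Psi_{t-1}$ is at most 2. So, by (6), the last term has root mean square norm at most $\sqrt6\,\eta$ over the codebook. Summing over the rounds,
$$
d\triangleq\big(\mathbb E_{\mathcal B}\|D_{\mathbf u,T}\Psi_T\|^2\big)^{1/2}\le3(\mu+1)\eta.\tag{8}
$$

Let $\Theta$ be a Hermitian operator on $E$ of norm at most 1. Then
$$
\operatorname{Tr}\Theta\big(\omega^{(\mathcal B_n)}-\bar\omega\big)=(\mathbb E_{\mathcal B}-\mathbb E)\,\langle K_{\mathbf u}\Psi_T|\Theta|K_{\mathbf u}\Psi_T\rangle.
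$$
Replacing $K_{\mathbf u}$ by $B_{\mathbf u,T}$ changes the two averages by at most $d(2+d)$ and $\eta(2+\eta)$, respectively. What remains is $\langle\Psi_T|\Delta\otimes\Theta|\Psi_T\rangle$, where $\Delta$ is the middle term of (7). Write $\Delta=(I+W_T)^{1/2}\Delta'(I+W_T)^{1/2}$ with $\|\Delta'\|\le\eta^2$. By (4), the remainder is at most $2\eta^2$ in absolute value. The trace distance is therefore $O(n\eta)$, uniformly in the strategy. ∎

## IV. Wiretap Channel II with Quantum Probing

### A. Problem Definition

The sender transmits $\mathbf X$ over a discrete memoryless channel $Q_{Y,Z|X}$. The receiver observes $\mathbf Y$. The sequence $\mathbf Z$ is stored in $n$ cells, which the eavesdropper accesses through a given readout. The model of [4] is the case of $Z=X$, the classical readout and one round.

**Definition 4 (SS-Capacity).** An $(n,R)$ code consists of a stochastic encoder on $\lceil2^{nR}\rceil$ messages and a decoder. Its leakage is the supremum of $I(M;E)$ over all message distributions and all $(n,\lfloor\alpha n\rfloor)$-strategies. A rate $R$ is achievable if some sequence of $(n,R)$ codes has vanishing maximal error probability and exponentially small leakage. The supremum of the achievable rates is $C_{\mathrm{Sem}}(\alpha)$.

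**Definition 5 (Public Discussion).** After the transmission, let the legitimate users exchange finitely many messages over an authenticated public channel, using private randomness. The eavesdropper learns the transcript $\Pi$ and may choose its strategy afterwards. Leakage is measured by $I(M;E,\Pi)$. The resulting capacity is $C_{\mathrm{Pub}}(\alpha)$.

We say that $Y$ is *less noisy* than $Z$ if $I(U;Y)\ge I(U;Z)$ whenever $U-X-(Y,Z)$. This includes a noiseless main channel and every degraded wiretap channel.

### B. Results

Each theorem holds for every readout and every $\alpha>0$.

**Theorem 1 (Achievability).** *For every $Q_{Y,Z|X}$,*
$$
C_{\mathrm{Sem}}(\alpha)\ge\sup_{U-X-(Y,Z)}\big[I(U;Y)-L(Q_{U,Z},\alpha)\big].\tag{9}
$$

**Theorem 2 (SS-Capacity).** *If $Y$ is less noisy than $Z$, then*
$$
C_{\mathrm{Sem}}(\alpha)=\sup_{Q_X}\big[I(X;Y)-L(Q_{X,Z},\alpha)\big].\tag{10}
$$

**Theorem 3 (Capacity with Public Discussion).** *If $Z=X$, then for every main channel $Q_{Y|X}$,*
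$$
C_{\mathrm{Pub}}(\alpha)=\sup_{Q_X}\big[I(X;Y)-L(Q_{Y,X},\alpha)\big].\tag{11}
$$

**Remark 2.** For the classical readout with $Z=X$ and $\alpha\le1$, the right side of (9) is the capacity found in [4]. That capacity thus remains achievable under adaptive reading.

**Remark 3.** The converses need only leakage $o(n)$ for a uniform message. Weak secrecy and SS therefore give the same capacities in (10) and (11).

### C. Proofs

*1) Theorem 1.* Choose $\tilde R>L(Q_{U,Z},\alpha)$ and $R<I(U;Y)-\tilde R$. As in [4], give each message $\lceil2^{n\tilde R}\rceil$ independent words drawn from $Q_U^n$. The encoder picks one of them uniformly and passes it through $Q^n_{X|U}$. The expected average error probability vanishes by the channel coding theorem.

Apply Lemma 1 and a union bound over the messages. With probability tending to one, every message and every strategy give a state within $e^{-n\gamma_1}$ of $\bar\omega$, which does not depend on the message. By (F2), $I(M;E)=O(ne^{-n\gamma_1})$ for every message distribution. Fix a codebook with this property and with small average error. Removing the worse half of the messages makes the maximal error small and preserves security. ∎

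*2) Reduction to memoryless attacks.* The best protocol depends on the input distribution, and the type of the codeword may be random. The following proposition deals with this. Without discussion, $\Pi$ is empty.

**Proposition 1.** *Assign to each $P\in\mathcal P(\mathcal X)$ a neighborhood of $P$ and a protocol of cost less than $\alpha$ under $PQ_{Z|X}$. There is a finite cover of $\mathcal P(\mathcal X)$ by convex sets $\mathcal O_1,\dots,\mathcal O_k$, each contained in one of the neighborhoods, with the following property.*

*Take any sequence of $(n,R)$ codes with a uniform message and leakage $o(n)$. Let $J$ be the first index such that the type of $\mathbf X$ lies in $\mathcal O_J$. Let $\mathbf E$ result from running the protocol of $\mathcal O_J$ independently on every cell. Then $I(M;\mathbf E,\Pi|J)=o(n)$.*

*Proof.* For the protocol assigned to $P$, let $\bar c_t(P')$ be the cost of round $t$ under input distribution $P'$. Choose $\delta>0$ with $\sum_t(\bar c_t(P)+2\delta)\le\alpha$. Choose an open ball around $P$, inside the given neighborhood, on which $\bar c_t(P')\le\bar c_t(P)+\delta$ for all $t$. Finitely many such balls cover the simplex.

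For the ball $\mathcal O_j$ with center $P$, define a strategy as follows. Run its protocol on all cells in parallel. Before round $t$, measure whether $\mathbf G\le\mu_t\triangleq\lfloor n(\bar c_t(P)+2\delta)\rfloor$. If not, replace all probes by idle ones. For large $n$ this is an $(n,\lfloor\alpha n\rfloor)$-strategy. Call its output $E_j$.

Suppose that the type of $\mathbf x$ is in $\mathcal O_j$. In the run without these measurements, $\mathbf G$ is distributed as a sum of independent Bernoulli variables, with mean at most $n(\bar c_t(P)+\delta)$. Each test therefore fails with exponentially small probability. By the gentle measurement lemma [21], $E_j$ is within $o(1)$ of $\mathbf E$ in trace norm, jointly with $\mathbf Y$ and uniformly in such $\mathbf x$. Moreover,
$$
\mathbb P(J=j)\,I(M;E_j,\Pi|J=j)\le I(M;E_j,\Pi)+\log k=o(n).
$$
Apply (F2) and sum over $j$. ∎

*3) Theorem 2.* Achievability is Theorem 1 with $U=X$.

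For the converse, fix a protocol and run it independently on all cells. Let $\mathbf X$ have any distribution, with average marginal $P$. We claim that
$$
0\le I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf E)\le n\big[I_P(X;Y)-I_P(X;E)\big].\tag{12}
$$
The less noisy condition implies that $f(P)=I_P(X;Y)-I_P(X;Z)$ is nonnegative and concave. With $T_i=(Y^{i-1},Z_{i+1}^n)$, the Csiszár sum identity [2] gives
$$
I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)=\sum_i\big[I(X_i;Y_i|T_i)-I(X_i;Z_i|T_i)\big]\in[0,nf(P)].
$$
Next, $I(\mathbf X;\mathbf Z)-I(\mathbf X;\mathbf E)=I(\mathbf X;\mathbf Z|\mathbf E)\ge0$. Strong subadditivity and the concavity of conditional entropy give
$$
I(\mathbf X;\mathbf Z|\mathbf E)\le\sum_i\big[H(Z_i|E_i)-H(Z_i|E_i,X_i)\big]\le n\big[I_P(X;Z)-I_P(X;E)\big].
$$
Adding the two bounds proves (12). Now let $M-\mathbf X-(\mathbf Y,\mathbf Z)$. Use the upper bound in (12), and the lower bound conditioned on $M$, to get
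$$
I(M;\mathbf Y)-I(M;\mathbf E)\le n\big[I_P(X;Y)-I_P(X;E)\big].\tag{13}
$$

Let $C^*$ be the right side of (10), and let $\epsilon>0$. For each $P$ there is a protocol of cost less than $\alpha$ with $I_P(X;Y)-I_P(X;E)<C^*+\epsilon$. Indeed, take a nearly optimal protocol and skip it with a small probability. The inequality persists in a neighborhood of $P$. Apply Proposition 1 to these protocols and neighborhoods. Together with Fano's inequality, it gives
$$
nR\le I(M;\mathbf Y|J)-I(M;\mathbf E|J)+o(n).
$$
Given $J=j$, the channel is still memoryless, and the average marginal of $\mathbf X$ lies in the convex set $\mathcal O_j$. Hence (13) gives $R\le C^*+\epsilon$. ∎

*4) Theorem 3, direct part.* We generate a key [22] with a likelihood encoder [23]. Fix $Q_X$ and rates satisfying
$$
\tilde R>L(Q_{Y,X},\alpha),\qquad R+\tilde R<I(X;Y),\qquad R_0+R+\tilde R>H(Y).
$$
Draw words $\mathbf y(j,k,w)$ independently from $Q_Y^n$, where the indices have rates $R_0$, $R$ and $\tilde R$. The sender transmits $\mathbf X\sim Q_X^n$. The receiver picks $(j,k,w)$ uniformly among the triples with $\mathbf y(j,k,w)=\mathbf Y$, or a default triple if there is none, and announces $j$. The sender decodes $\hat k$ from $(\mathbf X,j)$ and announces $M+\hat k$ modulo the number of messages.

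Consider the ideal experiment in which $(j,k,w)$ is uniform, $\mathbf Y=\mathbf y(j,k,w)$, and $\mathbf X$ is drawn from $Q^n_{X|Y}$. The two experiments have the same conditional law given any codeword $\mathbf Y$. Their distance is therefore the distance between $Q_Y^n$ and the empirical law of the codebook. Since the total rate exceeds $H(Y)$, this is exponentially small with probability tending to one [4, Lemma 1].

In the ideal experiment, $\mathbb P(\hat k\ne k)$ is exponentially small on average over codebooks, because $R+\tilde R<I(X;Y)$. Also, with probability tending to one, Lemma 1 holds simultaneously for the subcodebooks indexed by all pairs $(j,k)$. Fix a codebook with these three properties.

Up to an exponentially small error, the transcript is $(j,M+k)$, which is uniform for every message. Given the message and the transcript, $\mathbf X$ is generated by one subcodebook. The eavesdropper's state is then exponentially close to the state $\bar\omega$ of the strategy it selects for that transcript. Security follows from (F2). The error probability does not depend on the message. ∎

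*5) Theorem 3, converse.* Let $C^*$ be the right side of (11). Apply Proposition 1 with protocols and neighborhoods on which $I_P(X;Y)-I_P(Y;E)<C^*+\epsilon$.

Let $\Omega_A$ consist of $M$ and the sender's randomness. Let $\Omega_B$ consist of $\mathbf Y$ and the receiver's randomness. Secrecy and Fano's inequality give
$$
nR\le I(\Omega_A;\Omega_B|\mathbf E,\Pi,J)+o(n).
$$
Each public message is a function of the earlier messages and of either $\Omega_A$ or $\Omega_B$. By the chain rule and strong subadditivity, conditioning on it cannot increase this mutual information. Thus
$$
nR\le I(\Omega_A;\Omega_B|\mathbf E,J)+o(n)=H(\mathbf Y|\mathbf E,J)-H(\mathbf Y|\mathbf X)+o(n).
$$
Given $J=j$, the difference is at most $n[H_P(Y|E)-H_P(Y|X)]$, where $P\in\mathcal O_j$ is the average input marginal. The bracket equals $I_P(X;Y)-I_P(Y;E)$, so $R\le C^*+\epsilon$. ∎

## V. Coherent Readout

### A. Results

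For binary cells the leakage function has a closed form, and the coherent readout is the worst case.

**Proposition 2.** *Let $\mathcal Z=\{0,1\}$ and $Q_Z(1)=r\in(0,1)$. Let $E$ be prepared, according to $Z$, in one of two pure states with overlap*
$$
\theta=\max\Big\{0,\ 1-\frac{\alpha}{\sqrt{r(1-r)}}\Big\}.
$$
*Then $L(Q_{U,Z},\alpha)\le I(U;E)$ for every readout, with equality for the coherent readout.*

Define $g(x)=h\big((1-\sqrt{1-x})/2\big)$, so that $g(4\alpha(1-\alpha))=h(\alpha)$. In parts (b) and (c) below, $q=2$, $0<\alpha\le1/2$, and the main channel is binary symmetric with crossover probability $p\in(0,1/2)$.

**Corollary 1.** *For the coherent readout, the following hold.*

*(a) If $X=Y=Z$ is $q$-ary and $0<\alpha\le1-1/q$, then*
$$
C_{\mathrm{Sem}}(\alpha)=\log q-h(\alpha)-\alpha\log(q-1).
$$

*(b) Both $C_{\mathrm{Sem}}(\alpha)$ for $Z=Y$ and $C_{\mathrm{Pub}}(\alpha)$ for $Z=X$ equal*
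$$
1-h(p)-h(\alpha)+g\big(16p(1-p)\alpha(1-\alpha)\big).
$$

*(c) If $Z=X$ and $\xi=\min\{1,\,4\alpha(1-\alpha)/(1-2p)^2\}$, then*
$$
1-h(p)-h(\alpha)\le C_{\mathrm{Sem}}(\alpha)\le1-h(p)-g(\xi)+g\big(4p(1-p)\xi\big).
$$

For fixed $p$, both bounds in (c) are $1-h(p)-\alpha\log(1/\alpha)+O(\alpha)$ as $\alpha\to0$. The upper bound is zero once $\alpha\ge\frac12-\sqrt{p(1-p)}$.

The last result concerns the classical model. The leakage in [4] is exponentially small, and one may ask whether it can be made zero at no loss of rate. Let $C_0(\alpha)$ be the largest rate achievable with vanishing error when every $\lfloor\alpha n\rfloor$ symbols of $\mathbf X$ must be exactly independent of the message.

**Corollary 2 (Perfect Secrecy).** *For a noiseless binary main channel and $0<\alpha<1$,*
$$
C_0(\alpha)\le1-h(\alpha/2)<1-\alpha.
$$
*For a binary symmetric main channel with crossover probability $p\in(0,1/2)$, we have $C_0(\alpha)=0$ whenever $\alpha\ge1-2\sqrt{p(1-p)}$.*

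**Remark 4.** For linear coset codes, the first inequality is the Hamming bound on the dual distance. Here the encoder is arbitrary and decoding errors are allowed. In the noisy case, the SS-capacity of [4] is positive for all $\alpha<(1-2p)^2$. Hence there is a nonempty range of $\alpha$ in which SS has positive capacity and perfect secrecy has none.

### B. Proofs

*1) Proposition 2.* Purify the protocol and give the eavesdropper all environments. Since $\mathcal N_z$ fixes the idle probe, we may choose $V_0|0\rangle=V_1|0\rangle$. Then $I-V_0^\dagger V_1$ equals $G(I-V_0^\dagger V_1)G$ and has norm at most 2. So round $t$ changes the inner product of the two possible states by at most
$$
2\sqrt{c_t(0)c_t(1)}\le\frac{(1-r)c_t(0)+rc_t(1)}{\sqrt{r(1-r)}}.
$$
The final overlap is at least $\theta$, and (F4) with data processing gives the upper bound.

For the coherent readout, we use the small-step idea of [17]. A first probe $\sqrt{1-\delta}|0\rangle+\sqrt\delta|1\rangle$ produces states $\psi_0,\psi_1$ with inner product $1-2\delta>\theta$, at cost $\delta$. Suppose that the current inner product lies in $[\theta,1-2\delta]$. For every $\epsilon$ below a bound depending only on $\delta$, there is a unit vector $v$, in a space larger by one dimension, with
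$$
\langle v|\psi_0\rangle=\epsilon\sqrt r,\qquad\langle v|\psi_1\rangle=\epsilon\sqrt{1-r}.
$$
Send the probe $|1\rangle$ on the component along $v$, and the idle probe on its complement. This lowers the inner product by $2\epsilon^2\sqrt{r(1-r)}$ at cost $2\epsilon^2r(1-r)$. Finitely many steps reach $\theta$ at total cost at most $\alpha+\delta$. Let $\delta\to0$ and use the continuity of the concave function $L$ at $\alpha>0$. ∎

*2) Corollary 1.* Consider the one-round protocol with probe
$$
\sqrt{1-\alpha}\,|0\rangle+\sqrt{\tfrac{\alpha}{q-1}}\sum_{k\ne0}|k\rangle.
$$
It is a product version of van Dam's interrogation state [24], and its cost is $\alpha$ for every $z$. It bounds the brackets in (10) and (11), for the channels in (a) and (b), by $H(Y|E)-H(Y|X,E)$. This quantity is concave in $Q_X$ and invariant under cyclic shifts, so a uniform input maximizes it. For a uniform input, $H(E)=h(\alpha)+\alpha\log(q-1)$. For $q=2$, mixing the two output states with weights $p$ and $1-p$ gives entropy $g(16p(1-p)\alpha(1-\alpha))$. This proves the upper bounds in (a) and (b).

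By Proposition 2, this protocol is optimal for a uniform bit. That proves (b), and Theorem 1 with $U=X$ gives the lower bound in (c).

To finish (a), take $Z$ uniform and purify any protocol as in Section III. Let $\sigma$ be the marginal on $\mathbb C^{\mathcal Z}$. A probe $|k\rangle$ shifts the Fourier basis of $\mathbb C^{\mathcal Z}$ by $k$. Hence a round lowers $\langle\varphi|\sigma|\varphi\rangle$ by at most its cost. At the end, $\langle\varphi|\sigma|\varphi\rangle\ge1-\alpha$, so
$$
I(Z;E)\le H(\sigma)\le h(\alpha)+\alpha\log(q-1).
$$

For the upper bound in (c), choose $b\le1/2$ with $4b(1-b)=\xi$, and let $\psi_y=\sqrt{1-b}\,|0\rangle+(-1)^y\sqrt b\,|1\rangle$. The qubit states $\rho_x=\sum_yQ_{Y|X}(y|x)|\psi_y\rangle\langle\psi_y|$ satisfy
$$
\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1^2=\operatorname{Tr}\rho_0\rho_1+2\sqrt{\det\rho_0\det\rho_1}=1-(1-2p)^2\xi\ge(1-2\alpha)^2.
$$
By (F4), the eavesdropper can turn the output of the one-round protocol into $\rho_X$. This is a degraded version of $Y$, so (13) holds with $Y$ in the role of $Z$. Its right side is again maximized by a uniform input, for which $I(X;E)=g(\xi)-g(4p(1-p)\xi)$. Apply Proposition 1 with any $\alpha'<\alpha$ in the construction, and let $\alpha'\uparrow\alpha$. ∎

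*3) Corollary 2.* We use the polynomial method [25], as in [11]. After $\mu$ quantum queries, each entry of $\omega_{\mathbf x}$ is a sum of functions of at most $2\mu$ coordinates of $\mathbf x$. A code that is perfectly secret against $\lfloor\alpha n\rfloor$ classical reads therefore leaks nothing to $\lfloor\alpha n/2\rfloor$ queries. So $C_0(\alpha)$ is at most $C_{\mathrm{Sem}}(\alpha/2)$ for the coherent readout with $Z=X$. Apply parts (a) and (c) of Corollary 1, and note that $h(x)>2x$ on $(0,1/2)$. ∎

## VI. Summary and Concluding Remarks

We determined the SS-capacity against adaptive quantum probing for every readout in two settings: less noisy wiretap channels, and arbitrary main channels with $Z=X$ and public discussion. In both, memoryless attacks determine the capacity, as erasures do in [4]. The readout itself matters a great deal. On a noiseless binary channel, coherent access raises the rate loss from $\alpha$ to $h(\alpha)$ for $\alpha\le1/2$.

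Two questions remain open. The first is the capacity without discussion when $Y$ is not less noisy than $Z$, which includes Corollary 1(c). We do not expect (9) to be tight in general, because private information is non-additive even for a fixed classical-quantum wiretap channel [26]. The second is the evaluation of $L$ for general noisy readouts. Although (1) involves one cell, we have no bound on the number of rounds needed to approach it.

## Appendix A: Proof of Lemma 2

The weights act as a multiplicative adversary [27], [28]. Their construction was suggested by the multiplicativity of completely bounded norms [29] and its use under linear constraints [30]. Step 3 is the duality for quantum strategies of [31]. The argument below does not invoke those results.

In this appendix, information is measured in nats. Let $\lambda\ge0$ be a supergradient of $L(Q_{U,Z},\cdot)$ at $\alpha$. Every protocol satisfies
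$$
I(U;E)-\lambda\cdot\mathrm{cost}\le\Phi\triangleq L-\lambda\alpha.\tag{14}
$$
The empty protocol shows that $\Phi\ge0$. Put $\tau=s/\beta$ and $\vartheta=1-\tau\lambda$, with $s$ small enough that $\vartheta>0$. Let $V'=V\vartheta^{G/2}$ be the cell with its active probe attenuated. Define the compact convex sets
$$
\mathcal R_0=\{|\varphi\rangle\langle\varphi|\},\qquad\mathcal R_t=\big\{\operatorname{Tr}_{\mathsf H}V'\pi V'^\dagger:\ \pi\ge0,\ \operatorname{Tr}_{\mathsf H}\pi\in\mathcal R_{t-1}\big\}.
$$
For $\sigma\ge0$ on $\mathsf A_t$, define the continuous function
$$
\Xi(\sigma)=(\operatorname{Tr}\sigma)^\tau\Big(\mathbb E\operatorname{Tr}\big(\sigma^{1/(2\beta)}K_U^2\sigma^{1/(2\beta)}\big)^\beta\Big)^{1/\beta}.
$$
It is homogeneous of degree one.

*Step 1: For small $s$, we have $\Xi\le e^{\tau(\Phi+\epsilon/4)}$ on $\mathcal R_t$, for all $t$.*

Let $\sigma\in\mathcal R_t$ and $\operatorname{Tr}\sigma=1-p$. By (F4), $\sigma$ arises from a protocol of the following form. Before each round, the eavesdropper measures the probe with Kraus operators $\vartheta^{G/2}$ and $\sqrt{1-\vartheta}\,G$. After the second outcome, it sends only idle probes. The branch in which that outcome never occurs is a purification of $\sigma$.

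If a round has active weight $m$ before the measurement, it adds $(1-\vartheta)m$ to $p$ and $\vartheta m$ to the cost. Therefore
$$
p\ge\tau\lambda\cdot\mathrm{cost}.\tag{15}
$$

Let $\hat\sigma=\sigma/(1-p)$ and $\rho_u=\hat\sigma^{1/2}K_u^2\hat\sigma^{1/2}$. Conditioned on the surviving branch, the state of $UE$ is $\hat\rho=\bigoplus_uQ_U(u)\rho_u$, up to a transpose and an isometry. It is within $2p$ of the actual state of $UE$ in trace norm. With inverses taken on the support, (F3) gives
$$
\Xi(\hat\sigma)^\beta=\mathbb E\operatorname{Tr}\big(\hat\sigma^{-\tau/2}\rho_U\hat\sigma^{-\tau/2}\big)^\beta\le\mathbb E\operatorname{Tr}\rho_U^\beta\hat\sigma^{-s}.
$$

We pass to a classical variable as in [32]. Choose $u$, an eigenpair $(x,e)$ of $\rho_u$ and an eigenpair $(y,f)$ of $\hat\sigma$ with probability $Q_U(u)\,x\,|\langle e|f\rangle|^2$. Put $\ell=\ln(x/y)$. The last expression above is then $\mathbb Ee^{s\ell}$.

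Let $q_0=\min_uQ_U(u)$. Since $\rho_u\le\hat\sigma/q_0$, we have $\mathbb Ee^\ell\le1/q_0$. Also, $\mathbb Ee^{-\ell}\le1$. Set $k_0=\ln(1/q_0)$ and $k_1=1+1/q_0$. The inequality $e^{s\ell}\le1+s\ell+s^2e^{|\ell|}$ gives
$$
\ln\Xi(\sigma)\le-p+\tau(\mathbb E\ell+sk_1).\tag{16}
$$
Here $\mathbb E\ell\le k_0$ by Jensen's inequality, and
$$
\mathbb E\ell=-H(U|E)_{\hat\rho}-\mathbb E_{\hat\rho}\ln Q_U(U).
$$
On the actual state, the same expression equals $I(U;E)$. By (F2), $\mathbb E\ell\le I(U;E)+\zeta(p)$, where $\zeta$ is nondecreasing, depends only on $Q_U$, and tends to zero with $p$.

If $p\ge\tau k_0$, then (16) is at most $\tau sk_1$. Otherwise, (14) and (15) bound it by $\tau(\Phi+\zeta(\tau k_0)+sk_1)$. Neither bound depends on $t$, so Step 1 follows. Fix such an $s$, small enough that also $\vartheta^{-\alpha}\le e^{\tau(\lambda\alpha+\epsilon/2)}$.

*Step 2: Choice of $a_t$.*

For $\delta>0$ and $\sigma\in\mathcal R_t$, let $W_\sigma=W\big((\sigma+\delta I)^{1/(2\beta)}\big)$. This is continuous in $\sigma$. Map $\sigma$ to the Hilbert–Schmidt projection of $\sigma+W_\sigma$ onto $\mathcal R_t$. By Brouwer's theorem, this map has a fixed point $\sigma$. At a fixed point, $\operatorname{Tr}W_\sigma\rho\le\operatorname{Tr}W_\sigma\sigma$ for all $\rho\in\mathcal R_t$.

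Put $\sigma_\delta=\sigma+\delta I$ and $a_t=\sigma_\delta^{1/(2\beta)}$. Hölder's inequality with exponents $1/\tau$ and $\beta$ gives
$$
\operatorname{Tr}W_\sigma\sigma\le\operatorname{Tr}W_\sigma\sigma_\delta=\operatorname{Tr}\Big[\sigma_\delta^{\tau}\big(\mathbb E(a_tK_U^2a_t)^\beta\big)^{1/\beta}\Big]\le\Xi(\sigma_\delta).
$$
By Step 1 and uniform continuity on compact sets, a small $\delta$, depending on $t$, ensures
$$
\max_{\rho\in\mathcal R_t}\operatorname{Tr}W(a_t)\rho<b\triangleq e^{\tau(\Phi+\epsilon/2)}.\tag{17}
$$

*Step 3: Passage to $n$ cells.*

Set $W^{(t)}=W(a_t)$. Suppose that $W^{(j)}\ge0$ has expectation less than $b$ throughout $\mathcal R_j$, and let $C=V'^\dagger W^{(j)}V'$. For $\rho\ge0$, semidefinite duality gives
$$
\max\{\operatorname{Tr}C\pi:\ \pi\ge0,\ \operatorname{Tr}_{\mathsf H}\pi=\rho\}=\inf\{\operatorname{Tr}D\rho:\ D\otimes I_{\mathsf H}\ge C\},
$$
because the right side is strictly feasible. Maximize over $\rho\in\mathcal R_{j-1}$; the result is less than $b$. Since $\mathcal R_{j-1}$ is compact and convex, the minimax theorem allows the maximum and infimum to be exchanged. We obtain $W^{(j-1)}\ge0$, with expectation less than $b$ throughout $\mathcal R_{j-1}$, such that
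$$
0\le V^\dagger W^{(j)}V\le W^{(j-1)}\otimes\vartheta^{-G}.
$$
Starting from (17), continue down to $j=1$.

Inequalities between positive operators are preserved by tensor powers, so
$$
\mathbf V^\dagger\big(W^{(j)}\big)^{\otimes n}\mathbf V\le\big(W^{(j-1)}\big)^{\otimes n}\otimes\vartheta^{-\mathbf G}.
$$
The probes in round $j$ satisfy $\mathbf G\le\mu_j$, and $S_j$ does not act on the cells. Iterating over the rounds gives
$$
\langle\Psi_t|W(a_t)^{\otimes n}|\Psi_t\rangle\le\vartheta^{-\sum_j\mu_j}\langle\varphi|W^{(0)}|\varphi\rangle^n\le(\vartheta^{-\alpha}b)^n\le e^{n\tau(L+\epsilon)}.\qquad∎
$$

## Appendix B: Proof of Lemma 3

Write the polar decomposition $K_ua=P_ub_u$, with $P_u$ unitary and $b_u=(aK_u^2a)^{1/2}$. Let $c=(\mathbb E\,b_U^{2\beta})^{1/(2\beta)}$. This operator is invertible, because $\mathbb E\,b_U^2=a^2>0$. With $R=ca^{-1}$,
$$
R^\dagger R=W(a),\qquad K_u=P_u\,(b_uc^{-1})\,R.
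$$
It remains to split $b_uc^{-1}$.

The functions $f_0(x)=1/(2\cosh x)$ and $f_1(x)=e^{(1-s)x}/(2\cosh x)$ are Schwartz functions. Hence $f_j(x)=\int g_j(y)e^{ixy}dy$ with $g_j$ integrable. The function $g_0(y)=1/(4\cosh(\pi y/2))$ has integral $1/2$. For $r>0$ and $x=\ln(r/\sqrt{\Lambda_0})$, direct substitution shows that
$$
r=\sqrt{\Lambda_0}\,f_0(x)+\Lambda_0^{-s/2}r^\beta f_1(x).
$$
Apply this identity to the ratios of the eigenvalues of $b_u$ and $c$, taking all powers of $b_u$ to be zero on its kernel. We obtain $b_uc^{-1}=B_u'+D_u'$, where
$$
B_u'=\int g_0(y)\,\Lambda_0^{(1-iy)/2}\,b_u^{iy}c^{-iy}\,dy,\qquad D_u'=\int g_1(y)\,\Lambda_0^{-(s+iy)/2}\,b_u^{\beta+iy}c^{-\beta-iy}\,dy.
$$
The first integral gives $\|B_u'\|\le\sqrt{\Lambda_0}/2$. For every vector $v$ and every $y$, the definition of $c$ gives $\mathbb E\|b_U^{\beta+iy}c^{-\beta-iy}v\|^2=\|v\|^2$. By Minkowski's inequality,
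$$
\mathbb E\|D_U'v\|^2\le\|g_1\|_1^2\,\Lambda_0^{-s}\|v\|^2.
$$
Take $B_u=P_uB_u'R$, $D_u=P_uD_u'R$ and $c_s=\|g_1\|_1^2$. ∎
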